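# Sharp Limits of Superconcentration for Symmetric Norms of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum of $n$ independent standard Gaussian variables has a gradient of length one and a variance of order $1/\log n$. We ask how much more concentrated a convex, permutation-invariant function with unit gradient can be. The smallest possible variance is of order $(\log n)^{-3/2}$, and a symmetric norm attains this order. Correspondingly, the largest Gaussian perimeter of a permutation-invariant convex subset of $\mathbb R^n$ is of order $(\log n)^{3/4}$. We also show that the weighted Poincaré inequality obtained by transporting the exponential measure gives the Gaussian variance of every symmetric norm within a factor $C\log n$, and that this order is optimal.

## 1. Introduction

Let $X$ be a standard Gaussian vector in $\mathbb R^n$, $n\ge2$, and let $|\cdot|$ be the Euclidean norm. The Poincaré inequality states that
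$$\operatorname{Var}f(X)\le \mathbb E|\nabla f(X)|^2. \tag{1.1}$$
Following Chatterjee [Ch], $f$ is called superconcentrated when the left side is much smaller than the right side. The basic example is $f(x)=\max_i x_i$, whose gradient has length one and whose variance is of order $1/\log n$.

Tanguy [Tan] explains this gain by transporting the exponential measure onto the Gaussian measure, one coordinate at a time (see also [Go]). The derivative of the transport map is a ratio of hazard functions, and the result is
$$\operatorname{Var}f(X)\le C\,\mathcal E(f),\qquad \mathcal E(f)=\sum_{i=1}^n\mathbb E\,\frac{(\partial_if(X))^2}{(1+|X_i|)^2}. \tag{1.2}$$
He applies (1.2) to the maximum and to the $\ell^p$ norms studied in [PVZ].

These examples are convex and invariant under permutations of the coordinates. This suggests a question that we have not found in the literature:

*How superconcentrated can a convex permutation-invariant function be, and how much of its superconcentration can (1.2) miss?*

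Convexity matters here, since the median has unit gradient and variance of order $1/n$. For convex functions with unit gradient, Ball's theorem on Gaussian perimeter [Ba] gives $\operatorname{Var}f(X)\ge cn^{-1/2}$. We know of no better earlier bound under permutation invariance. One might guess that the maximum is extremal, but it is not.

We call $f$ a *symmetric norm* if it is a norm invariant under permutations and sign changes of the coordinates. Our main results are the following.

**Theorem 1.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and permutation-invariant. For every interval $J$, of length $|J|$,*
$$\mathbb E\big[|\nabla f(X)|\,1_{\{f(X)\in J\}}\big]\le C(\log n)^{3/4}\,|J|. \tag{1.3}$$
*In particular, if $|\nabla f|\ge1$ almost everywhere, then $f(X)$ has a density bounded by $C(\log n)^{3/4}$, and*
$$\operatorname{Var}f(X)\ge c\,(\log n)^{-3/2}.$$

**Theorem 1.2.** *For every $n\ge2$ there is a finite set $T$ of unit vectors such that $f(x)=\max_{t\in T}\langle t,x\rangle$ is a symmetric norm and*
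$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge s\big)\le Ce^{-cs(\log n)^{3/4}},\qquad s\ge0.$$
*In particular, $|\nabla f|=1$ almost everywhere and $\operatorname{Var}f(X)\le C(\log n)^{-3/2}$.*

*Remark.* The exponent splits as $\frac34=\frac12+\frac14$. The factor $(\log n)^{1/2}$ is the hazard function at the typical maximum, which is the gain seen by (1.2). The factor $(\log n)^{1/4}$ is Ball's bound in dimension $\log n$, with one dimension for each dyadic block of order statistics.

The next theorem makes no assumption on the length of the gradient.

**Theorem 1.3.** *Every symmetric norm $f$ on $\mathbb R^n$ satisfies*
$$\operatorname{Var}f(X)\ge\frac{c\,\mathcal E(f)}{\log n},\qquad \operatorname{Var}f(X)\ge\frac{c\,\mathbb E|\nabla f(X)|^2}{(\log n)^2}. \tag{1.4}$$
*For every $n\ge 2$, some symmetric norm attains both bounds up to numerical constants.*

As an application, Section 3 determines the order of the maximal Gaussian perimeter of permutation-invariant convex sets.

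The letters $c,C$ denote positive numerical constants whose values vary from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are also numerical. We write $L=\log n$.

## 2. Tools and proofs of the main results

### 2.1. Basic facts

Let $\bar\Phi(t)=\mathbb P(X_1>t)$. For $t>0$ the Gaussian hazard function $-\bar\Phi'/\bar\Phi$ lies between $t$ and $t+1/t$. Hence
$$e^{-tx-x^2/2-x/t}\le\frac{\bar\Phi(t+x)}{\bar\Phi(t)}\le e^{-tx-x^2/2},\qquad t>0,\ x\ge0. \tag{2.1}$$

Besides Gaussian concentration and Chernoff's bounds for binomial variables, we use four classical results.

* **Anderson.** A centered Gaussian measure with covariance at most the identity gives each origin-symmetric convex set at least its standard Gaussian measure.
* **Prékopa.** If $f$ is convex, then $s\mapsto\mathbb P(f(X)\le s)$ is log-concave.
* **Komlós–Major–Tusnády [KMT].** Independent uniform variables $U_1,\dots,U_n$ can be coupled with a Brownian bridge $\mathbb B$ so that, for all $x\ge0$,
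$$\mathbb P\Big(\sup_{0\le u\le1}\big|\#\{i:U_i\le u\}-nu-\sqrt n\,\mathbb B(u)\big|>CL+x\Big)\le Ce^{-cx}.$$
* **Ball [Ba].** The integral of the standard Gaussian density over the boundary of a convex subset of $\mathbb R^d$ is at most $4d^{1/4}$.

By the coarea formula and an affine change of variables, Ball's theorem has the following consequence. If $F:\mathbb R^d\to\mathbb R$ is convex and $G$ is Gaussian with covariance $H^{-1}$ and arbitrary mean, then
$$\mathbb E\big[|H^{-1/2}\nabla F(G)|\,1_{\{F(G)\in J\}}\big]\le4d^{1/4}|J|. \tag{2.2}$$

Suppose that $f$ is convex, permutation-invariant and differentiable at a point $y$ with $y_1>\dots>y_n$. Then $\theta=\nabla f(y)$ satisfies
$$\theta_1\ge\dots\ge\theta_n. \tag{2.3}$$
Indeed, the tangent inequality between $y$ and the vector with $y_i,y_j$ exchanged gives $(\theta_i-\theta_j)(y_i-y_j)\ge0$. If $f$ is a symmetric norm and $y_n>0$, a sign change gives $\theta_n\ge0$ as well.

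Finally, we group the spacings of $y$ into dyadic blocks. Let $d=\lfloor\log_2n\rfloor$, and let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. For $0\le m<d$ put
$$g_m=y_{2^m}-y_{2^{m+1}},\qquad w^m=\sum_{2^m\le j<2^{m+1}}(y_j-y_{j+1})\mathbf 1_j,\qquad u^m=\frac{w^m}{g_m}.$$
With $z_j=\min(y_j,y_{2^d})$ we have
$$y=z+\sum_{m<d}w^m=z+\sum_{m<d}g_mu^m. \tag{2.4}$$
The coordinates $u^m_j$ are non-increasing in $j$. They equal $1$ for $j\le2^m$ and $0$ for $j\ge2^{m+1}$.

### 2.2. Anti-concentration

We will condition on everything except the $d$ numbers $g_m$. Their conditional law has Gamma factors, which the next lemma compares with mixtures of Gaussian densities. For $a\in\{1,2,4,\dots\}$ let
$$q_a(s)=(1+s/\sqrt a)^{a-1}e^{-\sqrt a\,s}\,1_{\{s>-\sqrt a\}},\qquad \rho_a=\tfrac12a^{1/8}.$$

**Lemma 2.1.** *For $|s|\le\rho_a$ we have $|\log q_a(s)+s^2/2|\le Ca^{-1/8}$. Moreover, there is a positive measure $\nu_a$ of mass at most $\exp(Ca^{-1/8})$ such that*
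$$q_a(s)\le\int e^{-(s-t)^2/2}\,\nu_a(dt),\qquad s\in\mathbb R.$$

*Proof.* For $|s|\le\sqrt a/2$, Taylor's formula gives $\log q_a(s)=-s^2/2+O\big((|s|+|s|^3)/\sqrt a\big)$. This proves the first claim.

For large $a$ it follows that $q_a(\pm1)\le e^{-1/4}$. Since $q_a$ is log-concave and $q_a(0)=1$, we get $q_a(s)\le e^{-|s|/4}$ for $|s|\ge1$. The finitely many remaining functions $q_a$ also decay exponentially. Thus $q_a(s)\le Ce^{-c|s|}$ for all $a$ and $s$. Now take
$$\nu_a=e^{Ca^{-1/8}}\delta_0+Ce^{-c|t|}1_{\{|t|>\rho_a\}}\,dt.$$
The atom handles $|s|\le\rho_a$. For $|s|>\rho_a$, integrate over the unit interval that starts at $s$ and points away from the origin. The bound on the mass is immediate. ∎

*Proof of Theorem 1.1.* Let $Y_1>\dots>Y_n$ be the order statistics of $X$, decomposed as in (2.4). Put $\theta=\nabla f(Y)$, and let $\theta^+$ be its coordinatewise positive part. In Steps 1–3 we condition on $\mathcal F=\sigma(z,u^0,\dots,u^{d-1})$.

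*Step 1: the conditional law.* The density of $Y$ is proportional to $e^{-|y|^2/2}$ on $\{y_1>\dots>y_n\}$. Block $m$ contains $2^m$ spacings. Writing them as their sum $g_m$ times a point of the simplex produces the Jacobian $g_m^{2^m-1}$. The conditional density of $g$ on $(0,\infty)^d$ is therefore proportional to
$$e^{-Q(g)}\prod_m g_m^{2^m-1},\qquad Q(g)=\frac12\Big|z+\sum_mg_mu^m\Big|^2.$$

The $u^m$ are linearly independent, so $Q(g)-\sum_m2^m\log g_m$ has a unique minimizer $\bar g\in(0,\infty)^d$. The vector $\bar y=z+\sum_m\bar g_mu^m$ has decreasing coordinates and satisfies
$$\bar g_m\langle\bar y,u^m\rangle=2^m. \tag{2.5}$$

We claim that
$$\lambda:=\max_m\frac1{\bar g_m}\le2\big(|Y_{2^d}|+\sqrt{2d}\big). \tag{2.6}$$
By (2.5), $\bar y_1>0$ and $1/\bar g_m\le2\bar y_1$. To bound $\bar y_1$, put $b=|Y_{2^d}|$ and $h_m=(\bar y_{2^m}-b)_+$. Since $\bar y_j\ge\bar y_{2^d}=Y_{2^d}\ge-b$ for $j\le2^d$, we have $\langle\bar y,u^m\rangle\ge2^m(\bar y_{2^m}-b)$. Thus $\bar g_mh_m\le1$, and
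$$h_m^2-h_{m+1}^2\le2h_m(h_m-h_{m+1})\le2h_m\bar g_m\le2.$$
As $h_d=0$, summation gives $\bar y_1\le b+\sqrt{2d}$. This proves (2.6), and hence $\mathbb E\lambda\le C\sqrt L$.

*Step 2: Ball's theorem in dimension $d$.* Change variables by $g_m=\bar g_m(1+2^{-m/2}s_m)$. Then
$$Y=\bar y+Bs,\qquad Bs=\sum_m2^{-m/2}\bar g_ms_mu^m.$$
By (2.5), $Q(g)=Q(\bar g)+\sum_m2^{m/2}s_m+\frac12|Bs|^2$. The conditional density of $s$ is therefore
$$p(s)=Z^{-1}e^{-|Bs|^2/2}\prod_mq_{2^m}(s_m),$$
where $Z$ is the normalizing constant.

Let $H=I+B^{\mathsf T}B$ and $Z_0=\int e^{-\langle Hs,s\rangle/2}ds$. Restrict the integral defining $Z$ to the box $\prod_m[-\rho_{2^m},\rho_{2^m}]$. Lemma 2.1 and Anderson's inequality give
$$Z\ge cZ_0\prod_{m\ge0}\mathbb P(|X_1|\le\rho_{2^m})\ge cZ_0.$$

The measure $\nu=\bigotimes_m\nu_{2^m}$ has mass at most $C$, and
$$p(s)\le Z^{-1}\int e^{-|s-t|^2/2-|Bs|^2/2}\,\nu(dt).$$
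For fixed $t$, the exponent is a non-positive quadratic polynomial in $s$ with Hessian $-H$. So the integrand is at most $Z_0$ times a Gaussian density with covariance $H^{-1}$.

Apply (2.2) to each of these densities and to the convex function $F(s)=f(\bar y+Bs)$. Almost surely $\nabla F(s)=B^{\mathsf T}\theta$, and we obtain
$$\mathbb E\big[|H^{-1/2}B^{\mathsf T}\theta|\,1_{\{f(Y)\in J\}}\,\big|\,\mathcal F\big]\le Cd^{1/4}|J|. \tag{2.7}$$

*Step 3: recovering the gradient.* We show that
$$|\theta^+|\le3\sqrt{1+3\lambda^2}\;|H^{-1/2}B^{\mathsf T}\theta|. \tag{2.8}$$
Put $\eta_0=\theta_1^+$, $\eta_m=\theta^+_{2^{m+1}}$ for $1\le m<d$, and $\eta_d=0$. This sequence is non-increasing by (2.3). Define
$$v_m=\frac{2^{m/2}(\eta_m-\eta_{m+1})}{\bar g_m},\qquad x=Bv=\sum_m(\eta_m-\eta_{m+1})u^m,\qquad \Sigma=\sum_m2^m\eta_m^2.$$
Then $x_1=\eta_0$, $\ \eta_{m+1}\le x_j\le\eta_m$ for $2^m\le j<2^{m+1}$, and $x_j=0$ for $j\ge2^d$. In particular $0\le x_j\le\theta_j^+$, so $\langle\theta,x\rangle\ge|x|^2$.

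We also have $|x|^2\ge\eta_0^2$ and $|x|^2\ge(\Sigma-\eta_0^2)/2$, so $\Sigma\le3|x|^2$. Since $n<2^{d+1}$,
$$|\theta^+|^2\le3\eta_0^2+\sum_{m\ge1}2^{m+1}\eta_m^2\le3\Sigma\le9|x|^2.$$
Finally, $|v|^2\le\lambda^2\Sigma$, so $\langle Hv,v\rangle\le(1+3\lambda^2)|x|^2$. The Cauchy–Schwarz inequality gives
$$|x|^2\le\langle B^{\mathsf T}\theta,v\rangle\le|H^{-1/2}B^{\mathsf T}\theta|\,\sqrt{1+3\lambda^2}\,|x|,$$
which proves (2.8).

*Step 4: conclusion.* The variable $\lambda$ is $\mathcal F$-measurable. By (2.6)–(2.8),
$$\mathbb E\big[|\theta^+|\,1_{\{f(Y)\in J\}}\big]\le Cd^{1/4}|J|\,\mathbb E(1+\lambda)\le CL^{3/4}|J|.$$
Applying this to $x\mapsto f(-x)$ gives the same bound for the negative part of the gradient, and (1.3) follows.

If $|\nabla f|\ge1$, then (1.3) bounds the density of $f(X)$. A random variable with density at most $M$ has variance at least $1/(12M^2)$. ∎

### 2.3. Deviation inequality for an extremal norm

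Let $x^*$ be the non-increasing rearrangement of $(|x_1|,\dots,|x_n|)$. Our building blocks are the symmetric norms
$$S_k(x)=x_1^*+\dots+x_k^*.$$
In this subsection $n$ is large. We call an event *negligible* if its probability is at most $Ce^{-cL^2}$. A union of $n$ such events is again negligible.

**Lemma 2.2.** *On a suitable probability space there are a centered Gaussian family $(G_k)$ and numbers $0\le s_k\le Ck\sqrt L$, indexed by the integers $n^{1/4}\le k\le n^{1/2}$, such that outside a negligible event*
$$|S_k(X)-s_k-G_k|\le L^4\quad\text{for all these }k.$$
*If $t_k$ is defined by $2n\bar\Phi(t_k)=k$, then $t_k\asymp\sqrt L$ and, for $k\le l$,*
$$0\le t_k^2-t_l^2\le2\log\frac lk,\qquad \operatorname{Var}G_k=\frac{2k}{t_k^2}\big(1+O(1/L)\big),\qquad 0\le\operatorname{Cov}(G_k,G_l)\le\frac{Ck}L\Big(1+\log\frac lk\Big).$$

*Proof.* The claims about $t_k$ follow from (2.1). Let $N(t)=\#\{i:|X_i|\ge t\}$. Apply the coupling of [KMT] to $U_i=2\bar\Phi(|X_i|)$, and set
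$$s_k=kt_k+2n\int_{t_k}^\infty\bar\Phi(t)\,dt,\qquad G_k=\sqrt n\int_{t_k}^\infty\mathbb B\big(2\bar\Phi(t)\big)\,dt.$$
By (2.1), $s_k\le kt_k+k/t_k$.

Outside a negligible event, the coupling error is at most $L^2$ and $N(L)=0$. The range $t>L$ contributes at most $1$ to $s_k$. Its contribution to $G_k$ has variance at most $n\mathbb E(|X_1|-L)_+^2\le L^{-2}$, so it exceeds $1$ in absolute value only on a negligible event. Hence, outside a negligible event,
$$kt_k+\int_{t_k}^\infty N(t)\,dt=s_k+G_k+O(L^3). \tag{2.9}$$

Since $S_k(X)=\int_0^\infty\min(N(t),k)\,dt$, the left side of (2.9) exceeds $S_k(X)$ by
$$\int_0^{t_k}(k-N(t))_+\,dt+\int_{t_k}^\infty(N(t)-k)_+\,dt. \tag{2.10}$$
Let $\delta=L/\sqrt k$. By (2.1), $\mathbb EN(t_k+\delta)\le ke^{-\delta}$ and $\mathbb EN(t_k-\delta)\ge ke^{\delta}$. Chernoff's bounds show that, outside a negligible event,
$$N(t_k+\delta)\le k\le N(t_k-\delta),\qquad |N(t_k)-k|\le L\sqrt k.$$
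As $N$ is monotone, (2.10) is then at most $2L^2$. This proves the approximation.

The process $\sqrt n\,\mathbb B(2\bar\Phi(t))$ has the same covariance as $N(t)$. With $\zeta_k=(|X_1|-t_k)_+$, this gives $\operatorname{Cov}(G_k,G_l)=n\operatorname{Cov}(\zeta_k,\zeta_l)$. This is non-negative because both variables increase with $|X_1|$. By (2.1),
$$n\mathbb E\zeta_k\le\frac k{t_k},\qquad n\mathbb E\zeta_k^2=\frac{2k}{t_k^2}\big(1+O(t_k^{-2})\big),$$
which yields the variance. For the covariance, use $\zeta_k\zeta_l=\zeta_k^2+(t_k-t_l)\zeta_k$ and $t_k-t_l\le\log(l/k)/t_l$. ∎

*Proof of Theorem 1.2.* For bounded $n$ the norm $\|\cdot\|_\infty$ works, so let $n$ be large.

*Step 1: a square array of scales.* Put $r=\lfloor\frac14\sqrt{\log_2n}\rfloor$. For $1\le i,m\le r$ let
$$k(i,m)=\lceil n^{1/4}\rceil\,2^{2ri+m}\le n^{1/2},\qquad \xi_{i,m}=\sqrt{\frac L{k(i,m)}}\;G_{k(i,m)}.$$
Within row $i$, the numbers $t_k^2$ vary by $O(r)$. Since $L\asymp r^2$, Lemma 2.2 gives $\operatorname{Var}\xi_{i,m}=v_i+O(1/r)$ with $v_i\asymp1$.

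Two of the $\xi$'s whose scales have ratio $2^j$, $j\ge0$, have covariance between $0$ and $C(1+j)2^{-j/2}\le C2^{-j/3}$. For entries of different rows $i,i'$ we have $j\ge r|i-i'|$.

For $\sigma\in\{1,\dots,r\}^r$ define $Z_\sigma=\sum_i\xi_{i,\sigma_i}$, and let $v=\sum_iv_i\asymp r$. The preceding estimates give
$$\operatorname{Var}Z_\sigma=v+O(1),\qquad 0\le\operatorname{Cov}(Z_\sigma,Z_\tau)\le C+C\sum_i2^{-|\sigma_i-\tau_i|/3}. \tag{2.11}$$

*Step 2: a subfamily with a concentrated maximum.* We find a set $\mathcal S$ of words $\sigma$ such that $M=\max_{\sigma\in\mathcal S}Z_\sigma$ satisfies
$$\mathbb P(M>v)\ge c,\qquad \mathbb P(M>v+x)\le Ce^{-x/2}\quad(x\ge0). \tag{2.12}$$

Let $p=\bar\Phi(\sqrt v)$ and $a_\sigma=v/\sqrt{\operatorname{Var}Z_\sigma}=\sqrt v+O(v^{-1/2})$. By (2.1),
$$\mathbb P(Z_\sigma>v)\asymp p,\qquad \mathbb P(Z_\sigma>v+x)\le Cpe^{-x/2}. \tag{2.13}$$

Jointly Gaussian standard variables $\zeta,\zeta'$ with correlation $\rho\ge0$ satisfy, for $a\ge1$,
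$$\mathbb P(\zeta>a,\ \zeta'>a)\le Ce^{2\rho a^2}\bar\Phi(a)^2.$$
For $\rho>1/2$ this follows from $1/\bar\Phi(a)\le Ce^{a^2}$. For $\rho\le1/2$, the joint density at $(a+x,a+y)$ is at most $C\exp\big(-\frac{a^2+ax+ay}{1+\rho}\big)$, and we integrate over $x,y\ge0$.

Take $a=\min(a_\sigma,a_\tau)$. Then $\rho a^2\le2\operatorname{Cov}(Z_\sigma,Z_\tau)$, so (2.11) gives
$$\mathbb P(Z_\sigma>v,\ Z_\tau>v)\le Cp^2\prod_i\exp\big(C2^{-|\sigma_i-\tau_i|/3}\big). \tag{2.14}$$
For independent uniform words $\sigma,\tau$, the product has mean at most $(1+C/r)^r\le C$.

Draw $\lceil1/p\rceil$ independent uniform words, independently of the $\xi$'s, and let $W$ count the draws with $Z_\sigma>v$. Over both sources of randomness, (2.13) and (2.14) give $\mathbb EW\ge c$ and $\mathbb EW^2\le C$. Thus $\mathbb P(W>0)\ge c$, and some deterministic outcome $\mathcal S$ of the draws satisfies the first part of (2.12). The second part follows from (2.13) and a union bound.

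*Step 3: the norm.* For $\sigma\in\mathcal S$ write $k_i=k(i,\sigma_i)$, and put
$$\theta^\sigma=\sum_i\frac{\mathbf 1_{k_i}}{\sqrt{k_i}},\qquad \ell_\sigma=|\theta^\sigma|,\qquad \mu_\sigma=\frac1{\ell_\sigma}\sum_i\frac{s_{k_i}}{\sqrt{k_i}},\qquad \mu=n^{1/4}L.$$
The separation of the rows gives $\ell_\sigma^2=r(1+O(2^{-r/2}))$. Also $\|\theta^\sigma\|_1\le\mu$ and $0\le\mu_\sigma\le\mu$.

We equalize the centerings $\mu_\sigma$ by adding a small multiple of the $\ell^1$ norm:
$$t^\sigma=\frac{\theta^\sigma}{\ell_\sigma}+\beta_\sigma\mathbf 1_n,\qquad \beta_\sigma=\frac{\mu-\mu_\sigma}{\mathbb E\|X\|_1}\in\Big[0,\frac{2\mu}n\Big].$$
Then $|t^\sigma|=1+O(\mu^2/n)$. Let $T$ consist of all signed permutations of the unit vectors $t^\sigma/|t^\sigma|$, $\sigma\in\mathcal S$. Each $t^\sigma$ is non-negative and non-increasing, so
$$f(x):=\max_{t\in T}\langle t,x\rangle=\max_{\sigma\in\mathcal S}\frac{\langle t^\sigma,x^*\rangle}{|t^\sigma|},$$
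and $f$ is a symmetric norm.

Outside a negligible event, the approximation of Lemma 2.2 holds, all $|\xi_{i,m}|\le L$, and $\big|\|X\|_1-\mathbb E\|X\|_1\big|\le L\sqrt n$. Then, for all $\sigma\in\mathcal S$,
$$\langle t^\sigma,X^*\rangle=\frac1{\ell_\sigma}\sum_i\frac{S_{k_i}(X)}{\sqrt{k_i}}+\beta_\sigma\|X\|_1=\mu+\frac{Z_\sigma}{\ell_\sigma\sqrt L}+O(n^{-1/9}).$$
Division by $|t^\sigma|$ changes this by $O(\mu^3/n)=O(n^{-1/9})$. Moreover, $\sqrt r\,Z_\sigma/\ell_\sigma=Z_\sigma+O(2^{-r/2}rL)$, and this error tends to zero. Consequently the variable
$$R=\sqrt{rL}\,\big(f(X)-\mu\big)-v$$
satisfies $|R-(M-v)|\le1$ outside a negligible event.

*Step 4: the tails.* By (2.12) there is a constant $c_0\in(0,1)$ such that
$$\mathbb P(R>-1)\ge c_0,\qquad \mathbb P(R>x)\le Ce^{-cx}\quad(0\le x\le L^2).$$
Choose a constant $x_0>0$ with $\mathbb P(R>x_0)\le c_0/2$. The distribution function of $R$ is log-concave. It is at most $1-c_0$ at $-1$ and at least $1-c_0/2$ at $x_0$. Hence $\mathbb P(R\le-1-x)\le e^{-cx}$ for $x\ge0$.

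The variable $R$ is a $\sqrt{rL}$-Lipschitz function of $X$ with median at most $x_0$. For $x>L^2$, Gaussian concentration gives
$$\mathbb P(R>x)\le e^{-(x-x_0)^2/(2rL)}\le e^{-x}.$$
Thus $\mathbb P(|R|>x)\le Ce^{-cx}$ for all $x\ge0$, and in particular $|\mathbb ER|\le C$. Since $\sqrt{rL}\asymp L^{3/4}$, the theorem follows. ∎

### 2.4. Reverse variance bounds

The idea is to perturb all the dyadic blocks at once, with random signs. The perturbation is small enough to keep the law of the sample under control, and convexity then bounds the gradient.

*Proof of Theorem 1.3.* Write $V=\operatorname{Var}f(X)$.

*Step 1: changes of measure.* For some unit vector $e$ we have $f(x)\ge\|f\|_{\rm Lip}|\langle e,x\rangle|$, so $\mathbb Ef(X)\ge\sqrt{2/\pi}\,\|f\|_{\rm Lip}$. Integration by parts and homogeneity give $\operatorname{Cov}(f(X),|X|^2)=\mathbb Ef(X)$. Since $\operatorname{Var}|X|^2=2n$, it follows that
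$$\|f\|_{\rm Lip}^2\le\pi nV. \tag{2.15}$$
Together with (1.1) and (1.2), this proves the theorem for bounded $n$. From now on $n$ is large.

Let $Y=X^*$, whose density is proportional to $e^{-|y|^2/2}$ on the cone $\{y_1>\dots>y_n>0\}$. Put $\theta=\nabla f(Y)$, $q=\lceil L\rceil$ and $h=(f(Y)-\mathbb Ef(Y))^2$. Norms of random variables are taken under the law of $Y$.

Gaussian concentration and (2.15) give $\|h\|_2\le CnV$. For $D\ge0$, Hölder's inequality then gives
$$\mathbb E[hD]\le\|D\|_q\,\|h\|_1^{1-2/q}\|h\|_2^{2/q}\le C\|D\|_qV.$$
Therefore, if the law of a random vector $Y'$ has density $D$ with respect to that of $Y$ and $\|D\|_q\le C$, then
$$\mathbb E\big(f(Y')-f(Y)\big)^2\le CV. \tag{2.16}$$

As a first application, take $Y'=Y+\mathbf 1_1/\sqrt L$. Here $D\le e^{Y_1/\sqrt L}$, and $\mathbb Ee^{qY_1/\sqrt L}\le2ne^{q^2/(2L)}\le C^q$. Convexity gives $0\le\theta_1/\sqrt L\le f(Y')-f(Y)$, so
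$$\mathbb E\theta_1^2\le CLV. \tag{2.17}$$

*Step 2: a Laplace transform.* Decompose $Y$ as in (2.4), and let $A_m=\langle Y,w^m\rangle$. For $\varepsilon\in(-1,\infty)^d$, the map
$$\Lambda_\varepsilon Y=Y+\sum_m\varepsilon_mw^m$$
multiplies the spacings in block $m$ by $1+\varepsilon_m$. It is a linear bijection of the cone, with determinant $\prod_m(1+\varepsilon_m)^{2^m}$. Hence
$$\mathbb E\exp\big(\tfrac12|Y|^2-\tfrac12|\Lambda_\varepsilon Y|^2\big)=\prod_m(1+\varepsilon_m)^{-2^m}.$$

Since $w_j^m\ge0$ and $\sum_mw_j^m\le Y_j$, the Cauchy–Schwarz inequality gives $|\sum_m\varepsilon_mw^m|^2\le\sum_m\varepsilon_m^2A_m$. Setting $1-2\lambda_m=(1+\varepsilon_m)^2$, we obtain
$$\mathbb E\exp\Big(\sum_m\lambda_mA_m\Big)\le\prod_m(1-2\lambda_m)^{-2^m/2}.$$
In particular, if all $|\lambda_m|\le1/4$,
$$\mathbb E\exp\Big(\sum_m\lambda_m(A_m-2^m)\Big)\le\exp\Big(2\sum_m2^m\lambda_m^2\Big). \tag{2.18}$$

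*Step 3: a random perturbation.* Let $\mathcal I=\{m<d:2^m\ge100L\}$. Take independent uniform signs $\omega_m$, independent of $Y$. Put $\varepsilon_m=\omega_m/(8\sqrt{q2^m})$ for $m\in\mathcal I$, and $\varepsilon_m=0$ otherwise.

With $\delta_m=\varepsilon_m/(1+\varepsilon_m)$ we have $\Lambda_\varepsilon^{-1}=\Lambda_{-\delta}$. Given the signs, the density of $\Lambda_\varepsilon Y$ with respect to the law of $Y$ is
$$\prod_m(1-\delta_m)^{2^m}\exp\big(\tfrac12|Y|^2-\tfrac12|\Lambda_{-\delta}Y|^2\big)\le\exp\Big(\sum_m\delta_m(A_m-2^m)\Big).$$
Let $D$ be the average of this density over the signs.

Expand $D^q$ using $q$ independent copies $\omega^1,\dots,\omega^q$ of the signs. This leads to the left side of (2.18) with $\lambda_m=\sum_{i\le q}\delta_m^i$. For $m\in\mathcal I$ we have $2^m\ge q$ and $|\delta_m-\varepsilon_m|\le2\varepsilon_m^2$. Therefore
$$|\lambda_m|\le\frac14,\qquad 2^{m/2}|\lambda_m|\le\frac{|\Omega_m|}8+1,\qquad\text{where }\ \Omega_m=\frac1{\sqrt q}\sum_{i\le q}\omega_m^i.$$
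The $\Omega_m$ are independent normalized sums of signs, so $\mathbb Ee^{\Omega_m^2/16}\le2$. By (2.18), $\mathbb ED^q\le C^d$. As $d\le2q$, this means $\|D\|_q\le C$.

Thus (2.16) applies to both vectors $Y^\pm=Y\pm\sum_m\varepsilon_mw^m$. By convexity,
$$\Big|\sum_m\varepsilon_m\langle\theta,w^m\rangle\Big|\le\max_\pm\big(f(Y^\pm)-f(Y)\big).$$
Square this, take expectations, and use $\langle\theta,w^m\rangle\ge2^mg_m\theta_{2^m}\ge 0$. The result is
$$\mathbb E\sum_{m\in\mathcal I}2^mg_m^2\theta_{2^m}^2\le CLV. \tag{2.19}$$

*Step 4: comparison of the weights.* Let $\ell(j)=\log(en/j)$. With probability at least $1-1/n$, for all $m\in\mathcal I$, $L\le k\le n$ and $j\le n$,
$$A_m\ge2^{m-1},\qquad S_k(X)\le Ck\sqrt{\ell(k)},\qquad 1+Y_j\ge c\sqrt{\ell(j)}. \tag{2.20}$$
Indeed, each individual inequality fails with probability at most $n^{-3}$:

* For the first, (2.18) with $\lambda_m=-1/8$ bounds this probability by $e^{-2^m/32}$.
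* For the second, $S_k(X)$ is a maximum of at most $(2en/k)^k$ centered Gaussian variables of variance $k$, and a union bound suffices.
* For the third, the expected number of $|X_i|$ above $\frac12\sqrt{\ell(j)}$ is at least $cn^{3/4}j^{1/4}$. This exceeds $2j$ when $j\le c'n$, and Chernoff's bound applies. For $j>c'n$ the inequality is trivial.

Assume (2.20). Since $A_m\le g_mS_{2^{m+1}}(X)$, we have $g_m^2\ge c/\ell(2^m)$ for $m\in\mathcal I$. The ranks $j<200L$ have $\ell(j)\ge L/2$. Every other rank satisfies $2^m\le j<2^{m+2}$ for some $m\in\mathcal I$, and then $\ell(j)\ge c\,\ell(2^m)$. Using (2.3), we conclude that
$$\sum_j\frac{\theta_j^2}{(1+Y_j)^2}\le C\sum_j\frac{\theta_j^2}{\ell(j)}\le C\theta_1^2+C\sum_{m\in\mathcal I}2^mg_m^2\theta_{2^m}^2.$$
By (2.15), the event on which (2.20) fails contributes at most $\pi V$ to $\mathcal E(f)$. Now (2.17) and (2.19) give $\mathcal E(f)\le CLV$.

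Since $\mathbb P(\|X\|_\infty>3\sqrt L)\le1/n$, the bounds (2.15) and (1.2) also give
$$\mathbb E|\nabla f(X)|^2\le CL\,\mathcal E(f)+\pi V\le CL\,\mathcal E(f). \tag{2.21}$$
This proves (1.4).

*Step 5: optimality.* Apply Lemma 2.2 with $k=\lfloor\sqrt n\rfloor$, and put $\varsigma^2=\operatorname{Var}G_k\asymp k/L$. Define $a\asymp\sqrt L$ by $\bar\Phi(a)=n^{-1/4}$. With $b=s_k+a\varsigma\le Ck\sqrt L$, consider the symmetric norm
$$f(x)=\max\Big(S_k(x),\ \frac{b\,\|x\|_1}{\mathbb E\|X\|_1}\Big).$$
Outside a negligible event, the second term equals $b+O(L^{3/2})$, and
$$f(X)=b+(G_k-a\varsigma)_++O(L^4).$$
By the Cauchy–Schwarz inequality, the negligible event contributes $O(1)$ to $\mathbb E(f(X)-b)^2$. So (2.1) gives
$$V\le C\frac{\varsigma^2n^{-1/4}}{a^2}+CL^8\le C\frac{n^{1/4}}{L^2}.$$

On the other hand, $|\nabla f|^2=k$ almost everywhere on the set where the first term is strictly larger. By (2.1), this set has probability at least
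$$\bar\Phi(a+2L^4/\varsigma)-Ce^{-cL^2}\ge cn^{-1/4}.$$
Thus $\mathbb E|\nabla f(X)|^2\ge cn^{1/4}\ge cL^2V$. Then (2.21) gives $\mathcal E(f)\ge cLV$. ∎

## 3. Applications

### 3.1. Gaussian perimeter

Let $K$ be a closed convex set with non-empty interior. Its Gaussian perimeter is
$$\gamma^+(K)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathbb P\big(0<\operatorname{dist}(X,K)\le\varepsilon\big),$$
which equals the integral of the Gaussian density over $\partial K$. Over all such sets, the supremum is of order $n^{1/4}$, by Ball [Ba] and Nazarov [Na]; see [NP] for a recent account. Over centered cubes it is of order $\sqrt{\log n}$.

**Corollary 3.1.** *The supremum of $\gamma^+(K)$ over permutation-invariant closed convex sets $K\subset\mathbb R^n$ with non-empty interior is of order $(\log n)^{3/4}$. This order is attained by the unit ball of a symmetric norm.*

*Proof.* For the upper bound, apply (1.3) to $f=\operatorname{dist}(\cdot,K)$ and $J=(0,\varepsilon]$.

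For the lower bound, let $f$ be the norm of Theorem 1.2. Since $|\nabla f|=1$, the coarea formula shows that $s\mapsto\gamma^+(\{f\le s\})$, $s>0$, is a density of $f(X)$. As the variance is at most $CL^{-3/2}$, this density exceeds $cL^{3/4}$ somewhere. ∎

### 3.2. Penalized maxima over subsets

**Corollary 3.2.** *For arbitrary real numbers $b_1,\dots,b_n$, the variable*
$$\max_{\emptyset\ne A\subset\{1,\dots,n\}}\Big(\frac1{\sqrt{\#A}}\sum_{i\in A}X_i-b_{\#A}\Big)$$
*has a density bounded by $C(\log n)^{3/4}$.*

*Proof.* It is a convex permutation-invariant function of $X$ with unit gradient almost everywhere. ∎

## 4. Remarks and comparison with existing literature

### 4.1. Transport and hypercontractivity

Neither (1.2) nor Talagrand's $L^1$–$L^2$ inequality [Ta1], applied to the norm of Theorem 1.2, detects its variance. Let $f$ be any permutation-invariant Lipschitz function with $|\nabla f|=1$ almost everywhere. Then
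$$\mathcal E(f)\ge\mathbb E(1+\|X\|_\infty)^{-2}\ge c/L.$$
Also $\|\partial_if\|_1\ge\|\partial_if\|_2^2=1/n$, so Talagrand's functional satisfies
$$\sum_i\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)}\ge\frac1{1+L/2}.$$
Both bounds therefore overestimate the variance in Theorem 1.2 by a factor of at least $c\sqrt{\log n}$.

### 4.2. Reverse Poincaré inequalities

In dimension one, Bobkov and Houdré [BH] proved that (1.2) can be reversed, up to a constant, for convex functions; see also [Va, Theorem 2.4]. Theorem 1.3 gives the exact order of the loss for symmetric norms in $\mathbb R^n$. The example in Step 5 realizes, inside a symmetric norm, the one-dimensional function $(t-a)_+$ considered in [Va, Example 2.11].

For the particular case of $\ell^p$ norms, finer variance estimates are due to Paouris, Valettas and Zinn [PVZ] and to Lytova and Tikhomirov [LT].

### 4.3. Order statistics and random polytopes

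The use of spacings goes back to Rényi's representation, which Boucheron and Thomas [BT] applied to the concentration of individual order statistics. In Section 2.2 we rescale whole blocks of spacings of the Gaussian sample itself. The resulting slices are affine, so convexity is preserved.

The principle that a symmetric norm depends on about $\log n$ scales is familiar. It underlies the approximation by maxima of combinations of the norms $S_k$ in [ANN].

The random selection in Section 2.3 adapts Nazarov's random polytope [Na]. Condition (2.3) restricts us to non-negative combinations of the $S_k$, so we use sparse random words, in the spirit of Talagrand's random increasing sets [Ta2]. The resulting norm is not explicit, and we have not tried to optimize the constants.
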